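\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{\textbf{Reachable Set Computation for Neural Networks with ReLU Activations by a Single Substitution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
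\maketitle

\begin{abstract}
Exact safety verification of a neural network can be based on an exact description of its outputs. The main theorem of Xiang, Tran and Johnson describes the outputs of a Rectified Linear Unit (ReLU) layer whose input set is a union of polyhedra. This paper derives that description by one substitution in the definition of a maximum. The constraint matrices of the theorem come out of the substitution, with no analysis of sign cases and no appeal to an outside result. The theorem as originally printed omits a diagonal factor and is false without it. We prove it with the factor restored, for arbitrary weights and possibly unbounded polyhedra, and we recover the printed formula in every instance where it is true. A small example illustrates the result and the need for the correction.
\end{abstract}

\section{Introduction}

A neural network in a safety-critical system must behave correctly on infinitely many inputs, which testing cannot confirm. Deciding such properties is NP-hard even for ReLU networks \cite{katz}. One exact method is to compute the set of all outputs and compare it with the specification. Xiang, Tran and Johnson \cite{xtj} do this one layer at a time. Their main result \cite[Theorem 3]{xtj} is an explicit formula for the image of a union of polyhedra under a ReLU layer. Its proof treats positive, non-positive and mixed vectors separately, and does so three times: for general sets, for polyhedra, and for layers. In \cite{xtrj} the three cases are treated once. Later exact methods split the set one neuron at a time \cite{tran} or enumerate the regions of the activation patterns \cite{liu,vincent}.

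The shortest earlier proofs known to us of statements of this kind are \cite[Proposition 1]{chung} and \cite[Theorem 3.4]{goka}. The first concerns bounded sets. It cuts the input set by a cited half-space intersection formula and then sets the negative coordinates to zero. The second selects a branch of each neuron by its sign, checks two inclusions in the space of all neuron values, projects, and solves for the internal variables. Both start from the signs of the inputs. On that route one defines the sign regions, observes that they cover the input set, and evaluates ReLU on each. To reach the formula of \cite{xtj}, one must also translate the sign conditions into matrices.

The contribution of this paper is to replace these steps by one substitution. We start from the output $\by=\max\{\bo,\bz\}$, which is defined by two properties:
\begin{itemize}
\item \emph{It is an upper bound}: $\bz\le\by$ and $\bo\le\by$.
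\item \emph{It is attained}: $\by=\bP\bz$ for some diagonal matrix $\bP$ with entries in $\{0,1\}$.
\end{itemize}
Putting the second property into the first gives $(\bI-\bP)\bz\le\bo$ and $-\bP\bz\le\bo$. These are, row for row, the constraints of \cite[Theorem 3]{xtj}.

This description of a maximum is not new. With attainment written as $y_i(y_i-z_i)=0$, it underlies the semidefinite relaxations in \cite{raghu,fazlyab} and the complementarity model in \cite[Lemmas 1 and 2]{aydin}. The two inequalities also occur in the integer programs of \cite{tjeng}, and resolving complementarity by index sets is classical \cite{cottle}. What we offer is only its use to derive the reachable set formula. The saving is large relative to \cite{xtj}. Relative to \cite{chung,goka}, whose proofs are already short, it is modest and consists of the steps listed above.

One correction to the statement is unavoidable. For mixed signs, \cite[Theorem 3]{xtj} prints the output as $\bz$ where it should be $\bP\bz$. The factor is evidently intended: it appears in the discussion of Case 3 in \cite[Section 3]{xtj}, and Figure 1 there draws these pieces on the coordinate axes. It is likewise present in equation (21) of \cite{xtrj} and lost in equation (23). The formulas in \cite{vincent,chung} include it.

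Section 2 fixes the model and the problems. Section 3 treats the ReLU function, and Section 4 proves the main theorem. Section 5 gives an example that refutes the printed formula, and Section 6 concludes.

\emph{Notations:} Inequalities and maxima of vectors are taken entry by entry. The identity matrix is $\bI$, and $\mathbf{e}_i$ is its $i$th column. A polyhedron is the solution set of finitely many non-strict linear inequalities. It may be empty, unbounded or of lower dimension.

\section{Preliminaries and Problem Formulation}

We use the setting of \cite{xtj}.

\subsection{ReLU Neural Networks}

A network has $n^{[0]}$ inputs and $L$ layers. Layer $\ell$ has $n^{[\ell]}\ge1$ neurons, an arbitrary weight matrix $\bW^{[\ell]}\in\mathbb{R}^{n^{[\ell]}\times n^{[\ell-1]}}$ and a bias $\bth^{[\ell]}\in\mathbb{R}^{n^{[\ell]}}$. Starting from the input $\by^{[0]}=\bx^{[0]}$, the layers compute
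\begin{equation}\label{net}
\bz^{[\ell]}=\bW^{[\ell]}\by^{[\ell-1]}+\bth^{[\ell]},\qquad
\by^{[\ell]}=\ReLU(\bz^{[\ell]}),\qquad \ell=1,\ldots,L,
\end{equation}
where $\ReLU(\bz)\triangleq\max\{\bo,\bz\}$. Linear layers, in which $\by^{[\ell]}=\bz^{[\ell]}$, are also allowed.

\subsection{Problem Formulation}

The input ranges over a set $\cX^{[0]}$ that is a union of $N_0$ polyhedra.

\begin{definition}
The output reachable set $\cY^{[\ell]}$ of layer $\ell$ consists of the values of $\by^{[\ell]}$ for $\bx^{[0]}\in\cX^{[0]}$. The input set of that layer is $\cX^{[\ell]}\triangleq\cY^{[\ell-1]}$, where $\cY^{[0]}=\cX^{[0]}$.
\end{definition}

\begin{problem}\label{prob1}
Given inequalities describing $\cX^{[\ell]}$, find an explicit description of $\cY^{[\ell]}$.
\end{problem}

\begin{problem}\label{prob2}
Given a safety region $\mathcal{S}=\bigcup_{m=1}^{M}\{\by\mid\mathbf{C}_m\by\le\mathbf{d}_m\}$, decide whether the network is safe, meaning that $\cY^{[L]}\subseteq\mathcal{S}$.
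\end{problem}

\section{Output Characterization of ReLU Functions}

For $h=0,\ldots,2^n-1$, let $\bP_h$ be the $n\times n$ diagonal matrix whose diagonal lists the binary digits of $h$. In particular, $\bP_0=\bo$ and $\bP_{2^n-1}=\bI$.

The maximum of two numbers is an upper bound for both that equals one of them. Moreover, the vectors $\by$ with $y_i\in\{0,z_i\}$ for all $i$ are exactly the vectors $\bP_h\bz$. The definition of ReLU therefore reads
\begin{equation}\label{key}
\by=\ReLU(\bz)\quad\Longleftrightarrow\quad
\bz\le\by,\quad \bo\le\by,\quad\text{and}\quad \by=\bP_h\bz\ \text{ for some }h.
\end{equation}
This is the only fact about ReLU that we use.

\section{Reach Set Computation and Verification for ReLU Layers and Networks}

The main theorem assumes that the input set of a layer is a union of polyhedra. The following lemma, which is \cite[Lemma 1]{xtj} together with the count given there, shows that every layer meets this assumption. The proof of the main theorem does not use it.

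\begin{lemma}\label{lem}
If layers $1,\ldots,\ell$ contain $r$ ReLU neurons in total, then $\cY^{[\ell]}$ is a union of at most $N_02^{r}$ polyhedra.
\end{lemma}

\begin{proof}
Fix one input polyhedron, and one index $h$ in (\ref{key}) for each ReLU layer. Each of these $N_02^r$ choices gives a finite system of linear equations and inequalities in $(\by^{[0]},\ldots,\by^{[\ell]})$, hence a polyhedron. By (\ref{key}), $\cY^{[\ell]}$ is the union of their projections onto $\by^{[\ell]}$.

It remains to see that projecting away one coordinate $t$ preserves polyhedra, which is Fourier--Motzkin elimination \cite[Section 12.2]{schrijver}. Write the inequalities as $\alpha_i\le t$, $t\le\beta_j$ and $\gamma_k\le0$, with $\alpha_i,\beta_j,\gamma_k$ affine in the other coordinates. They imply $\alpha_i\le\beta_j$ and $\gamma_k\le0$ for all $i,j,k$. Conversely, if these finitely many inequalities hold, then $t=\max_i\alpha_i$ is a solution. When there is no $\alpha_i$, any sufficiently negative $t$ is a solution.
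\end{proof}

Now fix a ReLU layer $\ell$ and suppress the superscript $[\ell]$. The layer has $n$ neurons, weights $\bW$, bias $\bth$ and input set
\begin{equation}\label{input}
\cX=\bigcup\nolimits_{s=1}^{N}\cX_s,\qquad \cX_s=\{\bx\mid\bA_s\bx\le\bb_s\}.
\end{equation}
The main result follows. Formula (\ref{three}) is \cite[Theorem 3]{xtj} with the factor $\bP_h$ restored in $\cY_{h,s}$.

\begin{theorem}\label{main}
Consider a ReLU layer with input set (\ref{input}). For $s=1,\ldots,N$ and $h=0,\ldots,2^n-1$, let
\begin{gather*}
\tilde\bA_{h,s}=\begin{bmatrix}\bA_s\\(\bI-\bP_h)\bW\\-\bP_h\bW\end{bmatrix},\qquad
\tilde\bb_{h,s}=\begin{bmatrix}\bb_s\\(\bP_h-\bI)\bth\\\bP_h\bth\end{bmatrix},\\
\cX_{h,s}=\{\bx\mid\tilde\bA_{h,s}\bx\le\tilde\bb_{h,s}\},\qquad
\cY_{h,s}=\{\bP_h(\bW\bx+\bth)\mid\bx\in\cX_{h,s}\}.
\end{gather*}
Then the output reachable set of the layer is
\begin{align}
\cY&=\bigcup\nolimits_{s=1}^{N}\bigcup\nolimits_{h=0}^{2^n-1}\cY_{h,s}\label{one}\\
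&=\bigcup\nolimits_{s=1}^{N}\left(\cY_s^{+}\cup\cY_s^{-}\cup\bigcup\nolimits_{h=1}^{2^n-2}\cY_{h,s}\right),\label{three}
\end{align}
where $\cY_s^{+}=\{\bW\bx+\bth\mid\bx\in\cX_s,\ \bW\bx>-\bth\}$, and $\cY_s^{-}$ is $\{\bo\}$ if some $\bx\in\cX_s$ satisfies $\bW\bx\le-\bth$ and is empty otherwise.
\end{theorem}

\begin{proof}
Substituting $\bz=\bW\bx+\bth$ and $\by=\bP_h\bz$ gives
\begin{equation}\label{sub}
\begin{bmatrix}\bA_s\bx-\bb_s\\ \bz-\by\\ -\by\end{bmatrix}
=\tilde\bA_{h,s}\bx-\tilde\bb_{h,s}.
\end{equation}
So by (\ref{key}), we have $\bx\in\cX_s$ and $\by=\ReLU(\bz)$ if and only if $\bx\in\cX_{h,s}$ and $\by=\bP_h\bz$ for some $h$. Letting $\bx$ and $s$ vary gives (\ref{one}).

Formula (\ref{three}) rewrites the two end terms. By definition, $\cY_s^-=\cY_{0,s}$, and $\cY_s^+$ is $\cY_{2^n-1,s}$ without the points $\by=\bz$ that have some entry $z_i=0$. Such a point also equals $\bP_h\bz$ for $\bP_h=\bI-\mathbf{e}_i\mathbf{e}_i^{\top}\ne\bI$. The left side of (\ref{sub}) is unchanged, so the point remains in the union as a member of $\cY_{h,s}$.
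\end{proof}

Let $\hat\cY$ be the set printed in \cite[Theorem 3]{xtj}. It is (\ref{three}) with each $\cY_{h,s}$ replaced by $\{\bW\bx+\bth\mid\bx\in\cX_{h,s}\}$. The next corollary shows that Theorem \ref{main} covers every true instance of the printed statement.

\begin{corollary}\label{cor}
The equality $\cY=\hat\cY$ holds if and only if every vector in $\hat\cY$ is non-negative.
\end{corollary}

\begin{proof}
The condition is necessary because ReLU outputs are non-negative. Suppose that it holds, and let $\bz=\bW\bx+\bth$ with $\bx\in\cX_{h,s}$ and $1\le h\le2^n-2$. Then $\bz\le\bP_h\bz$ by (\ref{sub}), and $\bP_h\bz\le\bz$ because $\bz\ge\bo$. Hence $\bP_h\bz=\bz$, and $\hat\cY$ agrees with (\ref{three}) term by term.
\end{proof}

Three remarks connect these results with the problems of Section 2.
\begin{enumerate}
\item[(1)] Theorem \ref{main} solves Problem \ref{prob1} for a ReLU layer. For a linear layer, $\cY=\bigcup_s\{\bW\bx+\bth\mid\bx\in\cX_s\}$ by definition.
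\item[(2)] Eliminating $\bx$ as in Lemma \ref{lem} turns each piece into a system of inequalities for the next layer. Algorithms 1 and 2 of \cite{xtj} are therefore exact once $\bP_h$ is inserted in the assignment to $\cY_{h,s}$.
\item[(3)] A vector lies outside $\mathcal{S}$ exactly when, for each $m$, it violates some row of $\mathbf{C}_m\by\le\mathbf{d}_m$. Problem \ref{prob2} thus reduces to finitely many feasibility tests for strict and non-strict linear inequalities, one for each polyhedron of $\cY^{[L]}$ and each choice of $M$ violated rows.
\end{enumerate}

\section{Numerical Example}

Take one ReLU layer with one input and two neurons:
\begin{equation*}
\bW=\begin{bmatrix}1\\-1\end{bmatrix},\qquad
\bth=\begin{bmatrix}1\\1\end{bmatrix},\qquad
\cX=\cX_1=[-2,2].
\end{equation*}
Here $\bz=(1+x,\,1-x)$. Table \ref{tab} lists the pieces given by Theorem \ref{main}. Their union $\cY$ is the polygonal path through $(0,3)$, $(0,2)$, $(2,0)$ and $(3,0)$.

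\begin{table}[h!]
\centering
\caption{Pieces of the Reachable Set}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$h$ & $\bP_h$ & $\cX_{h,1}$ & $\cY_{h,1}$\\
\hline
$0$ & $\mathrm{diag}(0,0)$ & $\emptyset$ & $\emptyset$\\
$1$ & $\mathrm{diag}(0,1)$ & $[-2,-1]$ & $\{0\}\times[2,3]$\\
$2$ & $\mathrm{diag}(1,0)$ & $[1,2]$ & $[2,3]\times\{0\}$\\
$3$ & $\mathrm{diag}(1,1)$ & $[-1,1]$ & segment from $(0,2)$ to $(2,0)$\\
\hline
\end{tabular}
\end{table}

Without the factor $\bP_h$ one obtains $\hat\cY=\{(1+x,\,1-x)\mid-2\le x\le2\}$. This segment contains $(3,-1)$, which is not an output, and misses $(3,0)$, which is. So neither of $\cY$ and $\hat\cY$ contains the other. For the safety region $\mathcal{S}=\{\by\mid y_1+y_2\le2\}$, the printed formula would declare the layer safe, although the input $x=2$ produces the unsafe output $(3,0)$. This concerns the printed formula only, and we make no claim about the software used in \cite{xtj}.

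\section{Conclusions}

The reachable set formula for a ReLU layer follows from the definition of a maximum by the substitution (\ref{sub}). Its two new blocks of constraints say that the output is at least $\bz$ and at least $\bo$, and the factor $\bP_h$ says that each entry attains one of these bounds. Only the proof has been simplified. The bound $N2^n$ on the number of pieces of a layer, and the cost of computing them, are as in \cite{xtj}.

\begin{thebibliography}{99}

\bibitem{katz} G.~Katz, C.~Barrett, D.~Dill, K.~Julian, and M.~Kochenderfer, ``Reluplex: An efficient SMT solver for verifying deep neural networks,'' in \emph{Computer Aided Verification}, pp.~97--117, 2017.

\bibitem{xtj} W.~Xiang, H.-D.~Tran, and T.~T.~Johnson, ``Reachable set computation and safety verification for neural networks with ReLU activations,'' arXiv:1712.08163, 2017.

\bibitem{xtrj} W.~Xiang, H.-D.~Tran, J.~A.~Rosenfeld, and T.~T.~Johnson, ``Reachable set estimation and safety verification for piecewise linear systems with neural network controllers,'' arXiv:1802.06981, 2018.

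\bibitem{tran} H.-D.~Tran, D.~Manzanas Lopez, P.~Musau, X.~Yang, L.~V.~Nguyen, W.~Xiang, and T.~T.~Johnson, ``Star-based reachability analysis of deep neural networks,'' in \emph{International Symposium on Formal Methods}, pp.~670--686, 2019.

\bibitem{liu} C.~Liu, T.~Arnon, C.~Lazarus, C.~Strong, C.~Barrett, and M.~J.~Kochenderfer, ``Algorithms for verifying deep neural networks,'' arXiv:1903.06758, 2019.

\bibitem{vincent} J.~A.~Vincent and M.~Schwager, ``Reachable polyhedral marching (RPM): A safety verification algorithm for robotic systems with deep neural network components,'' arXiv:2011.11609, 2020.

\bibitem{chung} L.~K.~Chung, A.~Dai, D.~Knowles, S.~Kousik, and G.~X.~Gao, ``Constrained feedforward neural network training via reachability analysis,'' arXiv:2107.07696, 2021.

\bibitem{goka} C.~Gokavarapu, ``Proof-carrying PWL verification for ReLU networks: Convex-hull semantics, exact SMT/MILP encodings, and symbolic certificate checking,'' arXiv:2512.24339. Also listed as ``Proof-carrying verification for ReLU networks via rational certificates.''

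\bibitem{raghu} A.~Raghunathan, J.~Steinhardt, and P.~Liang, ``Semidefinite relaxations for certifying robustness to adversarial examples,'' in \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{fazlyab} M.~Fazlyab, M.~Morari, and G.~J.~Pappas, ``Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming,'' arXiv:1903.01287, 2019.

\bibitem{aydin} A.~Aydinoglu, M.~Fazlyab, M.~Morari, and M.~Posa, ``Stability analysis of complementarity systems with neural network controllers,'' arXiv:2011.07626, 2020.

\bibitem{tjeng} V.~Tjeng, K.~Xiao, and R.~Tedrake, ``Evaluating robustness of neural networks with mixed integer programming,'' arXiv:1711.07356, 2017.

\bibitem{cottle} R.~W.~Cottle, J.-S.~Pang, and R.~E.~Stone, \emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem{schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

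\end{thebibliography}

\end{document}
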